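# The Largest Possible Sample Complexity Gain from Invariances for Sobolev Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed manifold, invariance under a finite group $G$ is asymptotically worth a factor $|G|$ in sample size. We determine how much more it can be worth at a finite sample size. For Sobolev regression of order $s$ on any compact homogeneous manifold, a learner without the invariance, given $O(n|G|)$ samples, comes within a factor $(1+\delta)2^s$ of the invariant minimax risk at $n$ samples. The implied constant depends on neither the manifold nor the group. The factor $2^s$ is exact for every nontrivial group: below it, no constant multiple of $n|G|$ samples suffices. For bounded targets, a comparison of the same form holds on every compact manifold. The results extend to all compact Lie groups, with $|G|$ replaced by an eigenvalue count of the group. They follow from a sharp, non-asymptotic dimension counting theorem for invariant eigenfunctions, which needs no assumption on curvature or dimension.

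## 1 Introduction

Sets, graphs, point clouds and eigenvectors all carry symmetries, and models that respect these symmetries need less data. A common explanation is that one labeled point reveals the labels of its whole orbit, so that $n$ samples should act like $n|G|$ samples.

Tahmasebi and Jegelka [1] studied this explanation for Sobolev regression on a compact manifold $\mathcal M$. Their rate is $(\sigma^2\mathrm{vol}(\mathcal M/G)/n)^{s/(s+d/2)}$, where $d=\dim(\mathcal M/G)$. Thus a finite group contributes a factor $|G|$, and a continuous group also lowers the dimension. The analysis rests on a Weyl law for invariant eigenfunctions, so it applies once $n$ exceeds a threshold that depends on the manifold and the group.

Below that threshold the picture is less clear. An example on the torus in [1] shows that entire eigenspaces can contain no invariant function. If a long stretch of the spectrum disappeared in this way, invariance would be worth far more than $|G|$. We therefore ask: *over all manifolds and all sample sizes, what is the largest gain that a given group can provide?*

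**Main results.** Let $R(n;G)$ and $R(n)$ be the minimax risks with and without invariance. For finite $G$ and homogeneous $\mathcal M$, we prove
$$R(n;G)\ \ge\ \frac{2^{-s}}{1+\delta}\,R(Kn|G|)\qquad\text{for all } n\ge1,$$
where $K$ depends only on $s$, $\delta$ and the noise level. No such inequality holds with a constant larger than $2^{-s}$, whatever $K$ is. So the gain in sample size can exceed $|G|$ by an arbitrarily large factor, but this excess is worth only a factor $2^s$ in risk.

The reason is spectral. Let $N(\lambda)$ count the Laplace eigenfunctions with eigenvalue at most $\lambda$, and let $N(\lambda;G)$ count the invariant ones. On every compact manifold,
$$N(\lambda)\le \frac{a}{a-2}\,|G|\,N(a\lambda;G)\qquad\text{for all }\lambda>0\text{ and }a>2,$$
and the number $2$ cannot be lowered.

Our contributions are the following.

- We prove minimax lower bounds that limit the gain from any compact Lie group at every sample size.
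- We prove the dimension counting theorem behind them, with universal constants.
- We construct matching examples for every nontrivial group. For finite groups, they determine the exact supremum of the first invariant eigenvalue relative to the full spectrum.

## 2 Related Work

The closest work is [1], which extends results of Bietti, Venturi and Bruna [2] for finite groups on spheres. Mei, Misiakiewicz and Montanari [3] find gains polynomial in the dimension for particular high-dimensional models, and Elesedy [4] shows a strict benefit of averaging in kernel regression. Recent work treats computation and unknown symmetry [5]. The leading asymptotics of $N(\lambda;G)$ go back to Brüning and Heintze [6] and Donnelly [7]. We know of no earlier limit on the minimax gain that is uniform in the manifold, the group and the sample size.

Non-asymptotic comparisons of spectra usually start from Kato's inequality. It bounds heat traces on vector bundles [8] and on submersions [9], and it transfers power-law eigenvalue bounds [10]. Gallot and Meyer [11] and Bordoni [12] compare individual eigenvalues, with constants that deteriorate with the rank of the bundle or the number of sheets of the covering.

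For graphs, Buhai, Hua, Steurer and Vári-Kakas [14], building on [13], bound the number of adjacency eigenvalues below $-t$ in terms of the number above any $t'<t^2$. This is a discrete analogue of our factor $2$ for a single sign symmetry. Anderson, Hopkins, Rajaraman and Steurer [15] treat label-extended graphs, with a loss in the threshold that grows with the alphabet. Our construction is a higher-rank version of the normalized tensor square used in that line of work. The Araki–Yamagami inequality [16] is what keeps our threshold independent of the group.

## 3 Preliminaries and Problem Statement

Let $(\mathcal M,g)$ be a closed connected Riemannian manifold with normalized volume $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. We call $\mathcal M$ *homogeneous* if its isometry group is transitive. Spheres, flat tori, Stiefel manifolds and their products are examples. A compact Lie group $G$, possibly finite, acts smoothly on $\mathcal M$ by isometries. Its Haar probability measure is $d\tau$.

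The Laplacian $\Delta\ge0$ has orthonormal eigenfunctions $\phi_\ell$ with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. On invariant functions it has orthonormal eigenfunctions $\psi_j$ with eigenvalues $0=\lambda^G_0<\lambda^G_1\le\cdots$. The corresponding counting functions are $N(\lambda)$ and $N(\lambda;G)$. For $s>0$, the Sobolev norm is
$$\|f\|_s^2=\sum_\ell\max(1,\lambda_\ell)^s\langle f,\phi_\ell\rangle^2 .$$

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le n$, where $x_i\sim\mu$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. The minimax excess risk is
$$R(n;G)=\inf_{\hat f}\ \sup\big\{\mathbb E\|\hat f-f\|^2:\ f\text{ is }G\text{-invariant},\ \|f\|_s\le1\big\}.$$
We write $R_B(n;G)$ when the targets also satisfy $\|f\|_\infty\le B$. For the trivial group we write $R(n)$ and $R_B(n)$.

**The size of a Lie group at a given frequency.** Call a bi-invariant metric on $G$ *admissible* if each orbit map $\tau\mapsto\tau x$ has differential of norm at most one. Any bi-invariant metric is admissible after rescaling. Fix an admissible metric, let $0=\nu_0\le\nu_1\le\cdots$ be the Laplace eigenvalues of $G$ itself, and set
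$$|G|_\lambda=\#\{i:\nu_i\le\lambda\}.$$
For a finite group, $|G|_\lambda=|G|$. In general, $|G|_\lambda$ grows like $\mathrm{vol}(G)\lambda^{\dim(G)/2}$.

## 4 Main Results

The first theorem bounds the invariant risk from below by the non-invariant risk at a larger sample size.

**Theorem 4.1 (Limit on the gain from invariances).** *Let $s,\sigma>0$.*

*(a) For each $\delta>0$ there is an integer $K=K(s,\sigma,\delta)$ such that, for every homogeneous $\mathcal M$, every $G$, and all $n\ge1$ and $\Lambda>0$,*
$$R(Kn|G|_\Lambda)\le(1+\delta)\,2^sR(n;G)+\Lambda^{-s}.$$

*(b) If $\sigma\ge1$, then in the same generality*
$$R(n|G|_\Lambda)\le 23\cdot2^sR(n;G)+\Lambda^{-s}.$$

*On an arbitrary $\mathcal M$, both inequalities hold with $R_1$ in place of $R$ on the left.*

For a finite group, let $\Lambda\to\infty$ to remove the last term. For a group of positive dimension, take $\Lambda=\varepsilon^{-1/s}$ with $\varepsilon=R(n;G)$. The limit on the gain is then of order $\mathrm{vol}(G)\varepsilon^{-\dim(G)/(2s)}$, which is the order predicted by [1] for free actions.

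For bounded targets, we can compare the same class with and without invariance on any manifold.

**Theorem 4.2 (Arbitrary manifolds).** *Let $s>0$ and $0<B\le\sigma$. For every $\mathcal M$, every $G$, and all $n\ge1$ and $\Lambda>0$,*
$$R_B(n|G|_\Lambda)\le C_s\,R_B(n;G)+\Lambda^{-s},\qquad C_s=9\cdot64^{s+1}\max(1,s^s).$$

The next theorem shows that $2^s$ is the exact threshold in Theorem 4.1(a).

**Theorem 4.3 (Optimality).** *Fix a nontrivial compact Lie group $G$, numbers $s,\sigma>0$ and $\delta\in(0,1)$, and an integer $K\ge1$. There is a homogeneous manifold with a free isometric $G$-action and the following property. For every sufficiently large $n$, after a constant rescaling of the metric, some admissible metric on $G$ and some $\Lambda$ satisfy*
$$R(Kn|G|_\Lambda)>(1-\delta)\,2^sR(n;G)+\Lambda^{-s}.$$
*The same holds with $R_B$ on both sides, for any fixed $B>0$. If $G$ is finite, the manifold can instead be a closed surface.*

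In particular, the unbounded excess over $|G|$ already occurs in dimension two.

### 4.1 Proof Idea and Dimension Counting Bounds

If invariant regression has small risk, there are few invariant eigenfunctions below the corresponding frequency. We show that there are then few eigenfunctions of any kind below about half that frequency. A series estimator therefore does well without using the invariance.

**Theorem 4.4 (Non-asymptotic dimension counting).** *For every $\mathcal M$, every $G$, and all $\lambda>0$ and $a>2$,*
$$N(\lambda)\le N(\lambda;G)+\frac a{a-2}\,\big(|G|_\lambda-1\big)\,N(a\lambda;G).\tag{1}$$
*Moreover,*
$$\sum_\ell(\lambda-\lambda_\ell)_+\le\sum_{i,j}\big(\lambda-\nu_i-\tfrac12\lambda_j^G\big)_+.\tag{2}$$

The action need not be free. Inequality (2) compares $\mathcal M$ with the product of the group and the quotient, after the invariant eigenvalues are halved. For finite $G$, taking $a=4$ in (1) gives
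$$\lambda_j^G\le4\,\lambda_{2j|G|}\qquad\text{for all }j.$$

Both the threshold $2$ and the coefficient $a/(a-2)$ are sharp.

**Theorem 4.5 (Extremal actions).** *Let $G$ be a nontrivial compact Lie group.*

*(a) For each $a<2$, the ratio $N(\lambda)/(|G|_\lambda N(a\lambda;G))$ is unbounded over homogeneous manifolds with a free isometric action, admissible metrics on $G$, and $\lambda>0$. For finite $G$, it is also unbounded over closed surfaces.*

*(b) If $G$ is finite and $k\ge3$ is an integer, then*
$$\sup_{\mathcal M}\ \frac{\lambda_1^G}{\lambda_{k(|G|-1)}}=\frac{2k}{k-1},$$
*where the supremum is over all closed connected manifolds with an isometric $G$-action.*

The value in (b) is the same for all finite groups. It implies that, for $2<a<3$, the best coefficient in (1) lies between $\frac a{a-2}-1$ and $\frac a{a-2}$.

### 4.2 Proof Idea of the Dimension Counting Theorem

Take $G$ finite, and collect $m$ low eigenfunctions into a vector $\varphi:\mathcal M\to\mathbb R^m$. We need to produce many invariant functions from them. Averaging $\varphi$ over $G$ may give zero, so we average its second moment and take a matrix square root:
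$$\Phi(x)=\Big(\int_G\varphi(\tau x)\varphi(\tau x)^{\top}d\tau\Big)^{1/2}.\tag{3}$$
The entries of $\Phi$ are invariant, and their total squared norm is $m$. Since $\Phi(x)$ has rank at most $|G|$, no single direction in $L^2(\mu)$ carries more than $|G|$ of this mass. Finally, the Dirichlet energy of $\Phi$ is at most twice that of $\varphi$. So the mass must spread over about $m/|G|$ invariant eigenfunctions of low frequency.

**Comparison to prior work.** The heat trace bound gives $N(\lambda)\le e|G|\sum_je^{-\lambda_j^G/\lambda}$. Without geometric assumptions, this sum can be dominated by eigenvalues far above $\lambda$, so it does not give (1). The inequalities of [11, 12] do compare counting functions, but they shift the frequency by a factor that grows with $|G|$. That factor would enter the risk to the power $s$.

## 5 Examples and Applications

We take $\sigma\ge1$ in this section.

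### 5.1 Sets and Graphs

For sets of $m$ points in a homogeneous space $\mathcal X$, the symmetric group acts on $\mathcal X^m$. Theorem 4.1 gives $R(n;S_m)\ge2^{-s}R(n\,m!)/23$, uniformly in $m$, $n$ and $\mathcal X$. The same bound holds for graphs on $m$ vertices with edge attributes in $\mathcal X$. If $\mathcal X$ is not homogeneous, Theorem 4.2 applies.

### 5.2 Point Clouds

Let $G=SO(3)\times S_m$ act on $(\mathbb S^2)^m$. A rotation of unit speed moves a configuration at speed at most $\sqrt m$, so we may take
$$|G|_\Lambda=m!\sum_{j(j+1)\le m\Lambda}(2j+1)^2 .$$
Up to the constant factor in risk, the gain at risk level $\varepsilon$ is thus $O(m!\,m^{3/2}\varepsilon^{-3/(2s)})$.

### 5.3 Sign Flips and Changes of Basis

For sign flips on $(\mathbb S^{k-1})^m$, the eigenvalue $k-1$ has multiplicity $km$, while $\lambda_1^G=2k$. Fix $m,s,\sigma$ and a small $\eta>0$. With invariance, the sample mean has risk at most $(2^{-s}+\eta)k^{-s}$ after $O(k^s)$ samples. Without invariance, inequality (5) below shows that order $k^{s+1}$ samples are needed to get below $(1-\eta)k^{-s}$. In this window the gain is at least of order $k$, although $|G|=2^m$ is fixed.

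Changes of basis lead to Stiefel manifolds. Products of these, with suitable metrics, are the extremal examples for every group (Appendix E).

## 6 Conclusion

The factor $|G|$ is not an upper bound on the gain from invariance at finite sample sizes. It becomes one, up to a constant independent of the manifold and the group, once the risk may grow by any factor above $2^s$. The same holds for Lie groups with $|G|_\Lambda$ in place of $|G|$. We have not determined the best constant in Theorem 4.2, which lies between $2^s$ and $C_s$. Our bounds also do not cover noiseless labels.

## A Preliminaries

### A.1 Eigenfunctions along Orbits

For a function $f$ on $\mathcal M$, write $f_x(\tau)=f(\tau x)$. Let $X_i$ be the vector fields on $\mathcal M$ generated by an orthonormal basis of the Lie algebra, and set $\Omega=-\sum_iX_i^2$. For a finite group, $\Omega=0$.

The operator $\Omega$ is symmetric and commutes with $\Delta$ and with the action. We can therefore choose the basis so that $\Omega\phi_\ell=c_\ell\phi_\ell$, and so that each $\phi_\ell$ is either invariant or orthogonal to all invariant functions.

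The Laplacian $\Delta_G$ of a bi-invariant metric is minus the sum of squares of an orthonormal frame of right-invariant fields. Hence $(\Omega f)_x=\Delta_Gf_x$, and $(\phi_\ell)_x$ lies in the $c_\ell$-eigenspace of $\Delta_G$. If $\phi_\ell$ is not invariant, then $(\phi_\ell)_x$ also has mean zero.

Let $\nabla^\perp$ denote the component of the gradient normal to the orbit. Admissibility gives $\sum_i(X_if)^2\le|\nabla f|^2-|\nabla^\perp f|^2$ pointwise. Integrating,
$$\int|\nabla^\perp\phi_\ell|^2d\mu\le\lambda_\ell-c_\ell,\qquad\text{and in particular } c_\ell\le\lambda_\ell.\tag{4}$$

### A.2 Hypercube Lower Bounds

We use the following form of Assouad's lemma [17].

**Lemma A.1.** *Let $e_1,\dots,e_k$ be orthonormal in $L^2(\mu)$, let $\xi$ be uniform on $\{\pm1\}^k$, and set $Z_\xi=\sum_j\xi_jb_je_j$. Suppose the $n$ samples have regression function $f_\xi$, where $\|f_\xi-f_{\xi'}\|\le2\beta\sigma/\sqrt n$ whenever $\xi$ and $\xi'$ differ in one sign. Then every estimator satisfies $\mathbb E\|\hat f-Z_\xi\|^2\ge(1-\beta)\sum_jb_j^2$.*

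*Proof.* The data laws $P,P'$ of two neighbors have Kullback–Leibler divergence $n\|f_\xi-f_{\xi'}\|^2/(2\sigma^2)\le2\beta^2$. Pinsker's inequality gives $\int\min(dP,dP')\ge1-\beta$. Since $(u-b)^2+(u+b)^2\ge2b^2$ for all $u$, the average squared error in coordinate $j$ is at least $(1-\beta)b_j^2$. Sum over $j$. ∎

For $\lambda\ge1$, apply the lemma to the $k=N(\lambda;G)$ lowest invariant eigenfunctions, with $f_\xi=Z_\xi$ and $b_j^2=\min\{\lambda^{-s}/k,\ \beta^2\sigma^2/n\}$. Then $\|f_\xi\|_s\le1$, so for every $\beta\in(0,1)$,
$$R(n;G)\ge(1-\beta)\min\Big\{\lambda^{-s},\ \frac{\beta^2\sigma^2N(\lambda;G)}n\Big\}.\tag{5}$$

## B Proof of Theorem 4.4

Write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma B.1.** *Let $W\subset L^2(G)$ be a subspace of dimension $r$. Let $\varphi\in L^2(\mu;\mathbb R^m)$ satisfy $\int\varphi\varphi^\top d\mu\preceq\zeta I$, and suppose $(\varphi_j)_x\in W$ for all $j$ and almost every $x$. Then $\Phi$, defined by (3), is invariant and has the following properties.*

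1. *$\|\Phi(x)\|_F^2=\int_G|\varphi(\tau x)|^2d\tau$.*
2. *$\big\|\int\Phi\psi\,d\mu\big\|_F^2\le r\zeta\|\psi\|^2$ for all $\psi\in L^2(\mu)$.*
3. *$\|\Phi(x)-\Phi(y)\|_F^2\le2\int_G|\varphi(\tau x)-\varphi(\tau y)|^2d\tau$.*

*The pointwise statements hold almost everywhere, and everywhere if $\varphi$ is continuous.*

*Proof.* Invariance and property 1 follow from the definition. Let $U(x)$ be the $r\times m$ matrix whose $j$th column holds the coordinates of $(\varphi_j)_x$ in an orthonormal basis of $W$. Then $\Phi=|U|:=(U^\top U)^{1/2}$ has rank at most $r$.

For any $m\times m$ matrix $S$, the rank bound gives $(\operatorname{tr}\Phi S)^2\le r\|\Phi S\|_F^2$. Also $\int\Phi^2d\mu=\int\varphi\varphi^\top d\mu\preceq\zeta I$. Therefore
$$\int(\operatorname{tr}\Phi S)^2d\mu\le r\zeta\|S\|_F^2 .$$
Taking $S=\int\Phi\psi\,d\mu$ and applying Cauchy–Schwarz proves property 2.

Property 3 is the inequality $\||U|-|V|\|_F^2\le2\|U-V\|_F^2$ of [16], whose proof we recall. If $X$ and $Y$ are symmetric, with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $\alpha_i,\beta_j$, then
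$$\|X-Y\|_F^2=\sum_{i,j}(\alpha_i-\beta_j)^2\langle u_i,v_j\rangle^2\ge\||X|-|Y|\|_F^2 .$$
Apply this to $X=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$ and the analogous matrix $Y$ built from $V$. The lower diagonal blocks of $|X|$ and $|Y|$ are $|U|$ and $|V|$, and $\|X-Y\|_F^2=2\|U-V\|_F^2$. ∎

*Proof of Theorem 4.4.* Fix an eigenvalue $\nu$ of $\Delta_G$. Let $W$ be its space of mean-zero eigenfunctions, and let $r=\dim W$. Let $I$ be the set of indices $\ell$ for which $\phi_\ell$ is not invariant, $c_\ell=\nu$ and $\lambda_\ell\le\lambda$. Suppose $m=|I|>0$. By Appendix A.1, Lemma B.1 applies to $\varphi=(\phi_\ell)_{\ell\in I}$ with $\zeta=1$.

By property 3, $\Phi$ is Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, its derivative along the orbit vanishes. For a vector $z$ normal to the orbit, property 3 gives
$$\|d\Phi(z)\|_F^2\le2\int_G|d\varphi(\tau_*z)|^2d\tau .$$
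Each $\tau_*$ maps the normal space at $x$ isometrically onto the normal space at $\tau x$. Sum over an orthonormal basis of normal vectors, integrate, and use (4). This gives
$$\int\|\nabla\Phi\|_F^2\,d\mu\le2\sum_{\ell\in I}(\lambda_\ell-\nu).$$

Set $w_j=r^{-1}\|\int\Phi\psi_j\,d\mu\|_F^2$. Expanding the entries of $\Phi$ in the invariant eigenbasis, and using properties 1 and 2, we get
$$0\le w_j\le1,\qquad\sum_jw_j=\frac mr,\qquad\sum_jw_j\lambda_j^G\le\frac2r\sum_{\ell\in I}(\lambda_\ell-\nu).\tag{6}$$

Split the middle sum according to whether $\lambda_j^G\le a\lambda$. Then
$$\frac mr\le N(a\lambda;G)+\frac1{a\lambda}\cdot\frac{2m\lambda}r,\qquad\text{so}\qquad m\le\frac a{a-2}\,r\,N(a\lambda;G).$$
By (4), only $\nu\le\lambda$ can occur, and the dimensions $r$ for these $\nu$ sum to $|G|_\lambda-1$. Adding the invariant eigenfunctions proves (1).

From (6) we also obtain
$$\sum_{\ell\in I}(\lambda-\lambda_\ell)\le r\sum_jw_j\big(\lambda-\nu-\tfrac12\lambda_j^G\big)\le r\sum_j\big(\lambda-\nu-\tfrac12\lambda_j^G\big)_+ .$$
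Summing over $\nu$ gives the terms of (2) with $i\ge1$. The invariant eigenfunctions contribute at most the term with $i=0$. ∎

## C Proof of Theorem 4.1

Fix $\beta\in(0,1)$, $a>2$ and an integer $K\ge1$. Put $n'=Kn|G|_\Lambda$ and $\varepsilon=R(n;G)/(1-\beta)$, which is positive by (5). We claim that
$$R(n')\le\Big[a^s+\frac{(1+\sigma^{-2})\,a}{K\beta^2(a-2)}\Big]\varepsilon+\Lambda^{-s}.\tag{7}$$

If $\varepsilon\ge1$, the zero estimator proves the claim. Otherwise choose $1\le\lambda_*<\varepsilon^{-1/s}$. Then (5) forces $N(\lambda_*;G)\le n\varepsilon/(\beta^2\sigma^2)$. With $\lambda=\min(\Lambda,\lambda_*/a)$, inequality (1) gives
$$N(\lambda)\le\frac a{a-2}\,|G|_\Lambda\,\frac{n\varepsilon}{\beta^2\sigma^2}.$$

Let $P_\lambda(x,y)=\sum_{\lambda_\ell\le\lambda}\phi_\ell(x)\phi_\ell(y)$, and use the estimator
$$\hat f=\frac1{n'}\sum_{i\le n'}y_iP_\lambda(x_i,\cdot).$$
For $\|f\|_s\le1$, its squared bias is at most $\lambda^{-s}\le\Lambda^{-s}+a^s\lambda_*^{-s}$. Its variance is at most
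$$\frac1{n'}\int\big(\sigma^2+f(x)^2\big)P_\lambda(x,x)\,d\mu\le\frac{(1+\sigma^2)N(\lambda)}{n'}.$$
The last step holds on a homogeneous manifold because $P_\lambda(x,x)$ is constant there. It holds on any manifold when $\|f\|_\infty\le1$. Letting $\lambda_*\uparrow\varepsilon^{-1/s}$ proves (7), and also its version for $R_1(n')$.

For (a), choose $\beta$ and $a$ with $a^s/(1-\beta)\le(1+\delta/2)2^s$, and then take $K$ large.

For (b), take $K=1$, $\beta=\frac12$ and $a=2+2/s$. The coefficient of $R(n;G)$ is then at most $2e\,2^s+16(s+1)$. This is at most $23\cdot2^s$, because $s+1\le1.07\cdot2^s$. ∎

## D Proof of Theorem 4.2

We bound the non-invariant risk by a number $J$ attached to a least favorable covariance, as in the theory of linear minimax estimation [18]. We then use Lemma B.1 to turn that covariance into a hard family of bounded invariant functions.

Put $r=|G|_\Lambda$, $n'=nr$ and $\zeta=2\sigma^2/n'$. Let $\mathcal B=\{f:\|f\|_s\le1,\ \|f\|_\infty\le B\}$.

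### D.1 Bounding the Non-Invariant Risk

Let $\Pi$ be the orthogonal projection onto the span of the $\phi_\ell$ with $c_\ell\le\Lambda$. Let $W$ be the $r$-dimensional span of the eigenfunctions of $\Delta_G$ with eigenvalue at most $\Lambda$. By Appendix A.1, $(\Pi f)_x$ is the orthogonal projection of $f_x$ onto $W$ for almost every $x$. Together with (4), this shows that each $f\in\mathcal B$ satisfies
$$\|f-\Pi f\|^2\le\Lambda^{-s},\qquad\|\Pi f\|_s\le1,\qquad\int_G(\Pi f)(\tau x)^2d\tau\le B^2\ \text{ a.e.}\tag{8}$$

The set $\Pi\mathcal B$ is totally bounded in $L^2(\mu)$. For $\eta\in(0,1)$, let $\{h_i\}\subset\Pi\mathcal B$ be a finite $\eta$-net. Among the operators $C=\sum_ip_i\,h_i\otimes h_i$ with $p$ a probability vector, choose one that maximizes
$$J=\zeta\operatorname{tr}T,\qquad T=C(C+\zeta)^{-1}.$$
The derivative of $J$ in a direction $C'$ is $\operatorname{tr}[(I-T)^2C']$. Optimality in the direction $h_i\otimes h_i-C$ therefore gives
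$$\|(I-T)h_i\|^2\le\operatorname{tr}[(I-T)^2C]=\zeta\operatorname{tr}[T(I-T)]\qquad\text{for all } i.$$

Write $T=\sum_j\gamma_j\chi_j\otimes\chi_j$ with orthonormal $\chi_j$ and $0<\gamma_j<1$. Consider
$$\hat f=\frac1{n'}\sum_{i\le n'}y_i\sum_j\gamma_j\chi_j(x_i)\chi_j .$$
For $f\in\mathcal B$, its mean is $Tf=T\Pi f$, and its variance is at most $(\sigma^2+B^2)\operatorname{tr}(T^2)/n'\le\zeta\operatorname{tr}T^2$. Its squared bias is
$$\|f-\Pi f\|^2+\|(I-T)\Pi f\|^2\le\Lambda^{-s}+\zeta\operatorname{tr}[T(I-T)]+3\eta .$$
Hence
$$R_B(n')\le J+\Lambda^{-s}+3\eta.\tag{9}$$
It remains to show that $J\le C_sR_B(n;G)$, since we can then let $\eta\to0$. We may assume $J>0$.

### D.2 Passing to Invariant Functions

Set $\varphi_j=\sqrt{\zeta\gamma_j}\,\chi_j$. Then $\int\varphi\varphi^\top d\mu\preceq\zeta I$ and $\sum_j\|\varphi_j\|^2=J$. Since $\zeta T\preceq C$, every nonnegative quadratic form $q$ on the span of the $h_i$ satisfies $\sum_jq(\varphi_j)\le\sum_ip_iq(h_i)$. By (8),
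$$J\le\sum_j\|\varphi_j\|_s^2\le1,\qquad\int_G|\varphi(\tau x)|^2d\tau\le B^2\ \text{ a.e.}$$

Let $t=\frac1{64}(J/64)^{1/s}$, let $p_t\ge0$ be the heat kernel with respect to $\mu$, and define
$$\mathcal E_t(f)=\langle f,(I-e^{-t\Delta})f\rangle=\frac12\iint p_t(x,y)\big(f(x)-f(y)\big)^2d\mu(x)\,d\mu(y).$$
For all $\lambda\ge0$ we have $1-e^{-t\lambda}\le\frac1{64}+(64t\lambda)^s$. Thus $\sum_j\mathcal E_t(\varphi_j)\le J/32$.

Apply Lemma B.1, and denote the entries of $\Phi$ by $\Phi_\alpha$. Diagonalize
$$\sum_\alpha\Phi_\alpha\otimes\Phi_\alpha=\sum_jb_j^2\,e_j\otimes e_j,$$
where the $e_j$ are orthonormal and invariant. The three properties in the lemma, together with $p_t(\tau x,\tau y)=p_t(x,y)$, give
$$\sum_jb_j^2=J,\qquad\sum_jb_j^2e_j(x)^2\le B^2,\qquad b_j^2\le\frac{2\sigma^2}n,\qquad\sum_jb_j^2\mathcal E_t(e_j)\le\frac J{16}.\tag{10}$$

### D.3 Bounding the Invariant Risk

Let $Z_\xi=\sum_j\xi_jb_je_j$ with uniform random signs, and let $\bar Z_\xi$ be $Z_\xi$ clipped to $[-2B,2B]$. Define
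$$f_\xi=\kappa\,e^{-t\Delta}\bar Z_\xi,\qquad\kappa^{-2}=64^{s+1}\max(1,s^s).$$
Note that $\kappa\le\frac18$. Each $f_\xi$ is invariant, and $\|f_\xi\|_\infty\le2\kappa B\le B$. Since $\|\bar Z_\xi\|^2\le J$,
$$\|f_\xi\|_s^2\le\kappa^2J\sup_{\lambda\ge0}\max(1,\lambda)^se^{-2t\lambda}\le\kappa^2\max\{J,\ J(s/t)^s\}\le1 .$$
So $f_\xi$ belongs to the bounded invariant class.

Clipping and heat smoothing are contractions in $L^2(\mu)$. Flipping $\xi_j$ therefore moves $f_\xi$ by at most $2\kappa b_j\le2\cdot\frac14\cdot\sigma/\sqrt n$. Lemma A.1 with $\beta=\frac14$ shows that every estimator satisfies
$$\mathbb E\|\hat f-\kappa Z_\xi\|^2\ge\tfrac34\kappa^2J.$$

Next we compare $f_\xi$ with $\kappa Z_\xi$. We have $(|z|-2B)_+\le z^2/(8B)$ for all real $z$, and (10) gives $\mathbb EZ_\xi(x)^4\le3B^2\sum_jb_j^2e_j(x)^2$. Hence $\mathbb E\|\bar Z_\xi-Z_\xi\|^2\le3J/64$. Also
$$\mathbb E\|(I-e^{-t\Delta})Z_\xi\|^2\le\mathbb E\,\mathcal E_t(Z_\xi)\le J/16.$$
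By the triangle inequality, $(\mathbb E\|f_\xi-\kappa Z_\xi\|^2)^{1/2}\le\kappa\sqrt J/2$. Consequently
$$R_B(n;G)\ge\Big(\frac{\sqrt3}2-\frac12\Big)^2\kappa^2J\ge\frac{\kappa^2J}9=\frac J{C_s}.$$
Combined with (9), this proves the theorem. ∎

## E Proofs of Theorems 4.5 and 4.3

### E.1 Homogeneous Examples

Let $\rho$ be a faithful real orthogonal representation of $G$ with no nonzero fixed vector. One exists, since we can remove the fixed subspace from any faithful representation. Let $A$ be the linear span of $\rho(G)$. It is a unital matrix algebra closed under transposition, which we denote by $*$. For finite $G$ we use the regular representation with the constants removed, so that $\dim A=|G|-1$.

Let $\theta(b)$ be the trace of left multiplication by $b$ on $A$. Then $\theta(bc)=\theta(cb)$ and $\theta(b^*)=\theta(b)$, and right multiplication by $b$ also has trace $\theta(b)$. The formula $\langle b,c\rangle=\theta(b^*c)$ defines an inner product. For this inner product, the adjoint of left or right multiplication by $b$ is the corresponding multiplication by $b^*$.

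For $k\ge3$, view $E=A^k$ as a Euclidean space of column vectors, and set
$$\mathcal M_k=\{x\in E:x^*x=1\}.$$
The $*$-algebra $A$ is a product of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. So $\mathcal M_k$ is a product of connected Stiefel manifolds, and the unitary group of $M_k(A)$ acts transitively on it from the left. The group $G$ acts freely by $x\mapsto x\rho(\tau)^{-1}$.

The tangent space at $x$ is the orthogonal sum of
$$H_x=\{z:x^*z=0\}\qquad\text{and}\qquad V_x=\{xb:b^*=-b\}.$$
For $t>0$, let $g_t$ be the induced metric with its $V$ part multiplied by $1/t$. Both actions preserve $g_t$, and $\mu$ does not depend on $t$. The Dirichlet form of $g_t$ is $\int(|\nabla^Hf|^2+t|\nabla^Vf|^2)\,d\mu$, where the gradients are taken in the induced metric.

**Proposition E.1.** *There is a constant $C_A\ge1$, independent of $k$ and $t$, such that $(\mathcal M_k,g_t)$ satisfies*
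$$\lambda_1^G\ge2k,\qquad\lambda_{k\dim A}\le k-1+C_At .$$

*Proof.* **Step 1: the horizontal Laplacian.** Let $z$ run over an orthonormal basis of $H_x$. For $b\in A$, the number $\theta(b\sum_zz^*z)=\sum_z\langle z,zb\rangle$ is the trace of right multiplication by $b$ on $H_x$. Since $E=H_x\oplus xA$ and $xA\cong A$ as right modules, this trace equals $(k-1)\theta(b)$. Hence $\sum_zz^*z=(k-1)1$.

For a polynomial $f$ on $E$ with Euclidean gradient $Df$, we have $\nabla^Hf=(I-xx^*)Df$ on $\mathcal M_k$. The derivative of this field in a tangent direction $z$ is
$$(I-xx^*)D^2f\,z-(zx^*+xz^*)Df .$$
The self-adjoint matrix $zx^*+xz^*$ vanishes for $z\in V_x$, and it sends $z$ to $xz^*z$ for $z\in H_x$. Taking the trace over the tangent space shows that $-\operatorname{div}\nabla^Hf$ is the restriction to $\mathcal M_k$ of
$$Lf=-\operatorname{tr}D^2f+(k-1)\langle x,Df\rangle+Qf,\qquad Qf=\operatorname{tr}_E(xx^*D^2f).$$
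Thus $L$ induces a symmetric operator on restricted polynomials, with $\int fLf\,d\mu=\int|\nabla^Hf|^2d\mu$.

**Step 2: invariant polynomials.** For self-adjoint $S\in M_k(A)$, put $q_S(x)=\langle x,Sx\rangle$. Cyclicity of $\theta$ gives $q_S(x)=\operatorname{tr}_E(xx^*S)$. Let $S$ run over an orthonormal basis of the self-adjoint matrices, for the inner product $\operatorname{tr}_E(SS')$. Then $xx^*=\sum_Sq_S(x)S$, and so
$$Q=\sum_Sq_S(x)\,q_S(\partial).$$
In the Fischer inner product $(f,h)\mapsto(f(\partial)h)(0)$, the operator $q_S(\partial)$ is adjoint to multiplication by $q_S$. Therefore $Q$ is positive semidefinite on homogeneous polynomials of each degree.

The operator $L$ preserves $G$-invariant polynomials and is block triangular with respect to degree. Its diagonal block in degree $p$ is $(k-1)p+Q$. We examine these blocks on invariant polynomials.

- In degree $0$, the block is zero and acts on the constants.
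- In degree $1$ there are no nonzero invariants, because $\int_G\rho(\tau)\,d\tau=0$.
- In degree $2$, an invariant form is given by a symmetric operator that commutes with right multiplication by $A$. It therefore equals $q_S$ for some self-adjoint $S\in M_k(A)$. Since $Qq_S=2\operatorname{tr}_E(xx^*S)=2q_S$, the block is $2k$.
- In degree $p\ge3$, all eigenvalues are at least $3(k-1)\ge2k$.

Restriction to $\mathcal M_k$ is a quotient map that intertwines $L$, so it cannot create eigenvalues or increase their multiplicities. Hence $\int|\nabla^Hf|^2d\mu\ge2k\operatorname{Var}_\mu(f)$ for every invariant polynomial $f$. Approximation in $C^1$, followed by averaging over $G$, extends this to all smooth invariant functions. This proves $\lambda_1^G\ge2k$.

**Step 3: linear functions.** The set $\mathcal M_k$ spans $E$ and is symmetric under $x\mapsto-x$. So the linear functions restrict to a space of mean-zero functions of dimension $k\dim A$. Each such $f$ satisfies $Lf=(k-1)f$.

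Moreover, $|\nabla^Vf(x)|^2=\sum_bf(xb)^2$, where $b$ runs over an orthonormal basis of the skew elements of $A$. Each $b$ is a fixed linear combination of elements $\rho(\tau)$, and right multiplication by $\rho(\tau)$ preserves $\mu$. Thus $\int|\nabla^Vf|^2d\mu\le C_A\|f\|^2$, with $C_A$ independent of $k$. The min–max principle, applied to the constants and the linear functions, proves the second bound. ∎

### E.2 Surfaces

The next construction approximates a graph by a surface with thin necks, in the manner of [19].

**Proposition E.2.** *Let $G$ be finite of order $q\ge2$, and let $k\ge2$. There are closed connected surfaces with a free isometric $G$-action for which $\lambda_1^G\ge(2-o(1))\,\lambda_{k(q-1)}$.*

*Proof.* Consider the graph on $G^k$ in which two vertices are adjacent when they differ in exactly one coordinate. Diagonal left multiplication acts freely on its vertices and on its edges.

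The graph Laplacian has eigenvalues $0,q,2q,\dots,kq$. The eigenspace of $q$ has dimension $k(q-1)$ and consists of sums of mean-zero functions of single coordinates. No nonzero function of this form is invariant. Hence invariant vectors $(a_v)$ with mean $\bar a$ satisfy
$$\sum_{u\sim v}(a_u-a_v)^2\ge2q\sum_v(a_v-\bar a)^2,\tag{11}$$
where each edge is counted once.

Fix a compact connected surface $P$ of area one with $k(q-1)$ boundary circles of length one, and with a product metric near the boundary. Place a copy $P_v$ at each vertex. For each edge, attach a tube $[-1,1]\times\mathbb R/\mathbb Z$ with metric $dt^2+w(t)^2d\alpha^2$. Here $w$ is smooth, even and nondecreasing in $|t|$. It equals $\epsilon$ for $|t|\le1-\epsilon$ and equals $1$ near $t=\pm1$. Because the action on the graph is free, the gluing can be done equivariantly. Below, integrals use the area measure, and $\epsilon\to0$.

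Extend a vector $(a_v)$ by constants on the pieces $P_v$, and interpolate linearly on the thin part of each tube. The extension has energy $\frac{\epsilon}{2(1-\epsilon)}\sum_{u\sim v}(a_u-a_v)^2$ and squared norm at least $\sum_va_v^2$. By the min–max principle,
$$\lambda_{k(q-1)}\le\frac{q\epsilon}{2(1-\epsilon)}.$$

It remains to show $\lambda_1^G\ge(1-o(1))q\epsilon$, so suppose $\lambda_1^G\le q\epsilon$. Let $f$ be a corresponding invariant eigenfunction with $\int f^2=1$, and let $a_v$ be its mean on $P_v$. The Poincaré and trace inequalities on $P$ show that $f-a_v$ has norm $O(\sqrt\epsilon)$ in both $L^2(P_v)$ and $L^2(\partial P_v)$.

For $t\ge0$, the monotonicity of $w$ gives
$$w(t)\,|f(t,\alpha)-f(1,\alpha)|^2\le\int_t^1w\,|\partial_tf|^2,$$
and the same holds on the other half of the tube. Each tube has area at most $4\epsilon$, so the tubes carry only $O(\epsilon)$ of $\int f^2$. It follows that $\sum_va_v^2=1+o(1)$ and, since $\int f=0$, that $\bar a=o(1)$.

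Finally, $w\ge\epsilon$. The energy of $f$ on the tube joining $u$ and $v$ is therefore at least
$$\frac\epsilon2\int|f(1,\alpha)-f(-1,\alpha)|^2d\alpha=\frac\epsilon2\big((a_u-a_v)^2+o(1)\big).$$
Summing over the edges and using (11) completes the proof. ∎

### E.3 Completing the Proofs

Fix $\eta\in(0,1)$. We claim that for every $k\ge3$ there is a homogeneous example, with an admissible metric on $G$ and a number $\lambda>0$, such that
$$N(\lambda)>k,\qquad\lambda_1^G\ge(2-2\eta)\lambda,\qquad|G|_{\lambda/\eta}\le D,\tag{12}$$
where $D$ does not depend on $k$.

Use Proposition E.1 with $t=\eta k/C_A$ and $\lambda=(1+\eta)k$. This gives the first two conditions. For the third, fix a bi-invariant metric $g_G$ with $|d\rho(X)|\le|X|$ on the Lie algebra. The orbits are tangent to $V$, so $t^{-1}g_G$ is admissible. Its eigenvalues are $t$ times those of $g_G$, and $\lambda/(\eta t)$ does not depend on $k$. This proves (12). For finite $G$, Proposition E.2 also gives (12) on a surface, with $D=|G|$.

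*Proof of Theorem 4.5.* For (a), choose $\eta$ with $2-2\eta>a$. Then $N(a\lambda;G)=1$ in (12), and the ratio is at least $k/D$, which is unbounded.

For (b), Proposition E.1 with $\dim A=|G|-1$ and $t\to0$ shows that the supremum is at least $2k/(k-1)$. Conversely, let $\lambda=\lambda_{k(|G|-1)}$, and suppose $\lambda_1^G>a\lambda$ for some $a>2k/(k-1)$. Then $N(a\lambda;G)=1$ and $a/(a-2)<k$. Inequality (1) gives $N(\lambda)<1+k(|G|-1)$, which contradicts the definition of $\lambda$. ∎

*Proof of Theorem 4.3.* Fix a small $\eta>0$. Take an example satisfying (12) with $k\ge KD(1+\sigma^{-2})\eta^{-3}$.

Rescaling the metrics of $\mathcal M$ and $G$ by the same constant preserves $\mu$, the eigenfunctions, admissibility and (12). For $n\ge(1+\sigma^2)/\eta$, rescale so that $\lambda^{-s}=(1+\sigma^2)/(\eta n)$. Then $\lambda\ge1$. Put $\Lambda=\lambda/\eta$.

The constant estimator $\frac1n\sum_iy_i$ gives
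$$R(n;G)\le\frac{1+\sigma^2}n+(\lambda_1^G)^{-s}\le\big(\eta+(2-2\eta)^{-s}\big)\lambda^{-s}.$$
On the other hand, apply (5) to the trivial group, with $\beta=\eta$ and sample size $Kn|G|_\Lambda\le KnD$. By the choice of $k$, the minimum in (5) equals $\lambda^{-s}$. Therefore
$$R(Kn|G|_\Lambda)-\Lambda^{-s}\ge(1-\eta-\eta^s)\lambda^{-s}.$$
The ratio of these two bounds tends to $2^s$ as $\eta\to0$, which proves the stated inequality.

For bounded targets, note that $R_B(n;G)\le R(n;G)$. The functions used in (5) are combinations of a fixed finite set of eigenfunctions, with coefficients that tend to zero as $n\to\infty$. They are bounded by $B$ for large $n$, so the lower bound holds for $R_B$ as well. ∎
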